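\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Rate}{\mathsf{Rate}}
\DeclareMathOperator{\Val}{\mathsf{Val}}
\DeclareMathOperator{\AppLoss}{\mathsf{AppLoss}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bell}{{\bm\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rate-Preserving Encodings of Blackwell Approachability\\ Require Improper Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

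\begin{document}
\maketitle

\begin{abstract}
Dann et al.\ (2024) showed that every Blackwell approachability instance reduces, with no loss in rate, to improper $\phi$-regret minimization. They also showed that an invertible linear change of variables cannot always make the target proper. We ask whether this obstruction survives when the reduction is given much more freedom.

We prove that it does. We construct an instance with three extreme losses for which every reduction to proper $\phi$-regret that passes a fixed function of each loss to its oracle has additive overhead $\Omega(\sqrt T)$. The target may have any dimension, the function may be nonlinear, the oracle's regret may be multiplied by any constant, and the conversion between algorithms is unrestricted. The bound is optimal, since ignoring the oracle costs $O(\sqrt T)$. With two extreme losses we obtain overhead $\Omega(T^{1/2-\varepsilon})$.

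Finally, we characterize the instances that have a tight linear reduction to proper $\phi$-regret when the dimension is free: their one-round loss must be dominated by the divergence of a bounded proper scoring rule. For external regret, we show that memoryless reductions fail to preserve rates even when the losses may depend on the oracle's action.
\end{abstract}

\section{Introduction}

In Blackwell approachability \citep{Bla56}, a learner plays a repeated game with vector payoffs and tries to steer the average payoff into a convex set. In regret minimization, a learner compares its cumulative loss with that of a family of benchmarks. \citet{ABH11} showed that algorithms for either problem can be used to solve the other.

\citet{DMMSS24} observed that this reduction can distort the optimal rate of convergence by an arbitrary factor. Their main theorem repairs it by enlarging the target class. In $\phi$-regret minimization \citep{GGM08}, the benchmarks are obtained by applying maps $\phi$ to the learner's own actions. The problem is \emph{proper} if these maps send the action set into itself, and \emph{improper} if they are only required to have fixed points in it. Dann et al.\ reduce every approachability instance tightly to an improper one. Their reduction hands the regret minimizer a fixed function of each loss, which we call an \emph{encoding}.

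They then ask whether the improper maps are needed, and give instances that are not \emph{linearly equivalent} to proper ones. Their argument treats exact equivalences given by one invertible matrix. It leaves open a target of larger dimension, a nonlinear map, a conversion with memory, a constant-factor loss, and a lower-order error term. Any of these would be acceptable to someone who wants to transfer regret bounds. In this paper we ask whether they suffice to encode approachability as proper regret minimization.

\subsection{Our results}

We show that they do not, even in combination. Say that an approachability instance $\cI$ reduces to a regret minimization instance $\cI'$ through an encoding $g$ if for every algorithm $\cA'$ for $\cI'$ there is an algorithm $\cA$ for $\cI$ such that, on every loss sequence $\bell$ of length $T$,
\begin{equation}\label{eq:reduction}
\AppLoss(\cA;\bell)\le c\cdot\Reg(\cA';g(\bell))^+ +\delta(T).
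\end{equation}
Here $a^+=\max(a,0)$. For improper targets, Dann et al.\ achieve $c=1$ and $\delta=0$. For any target, Blackwell's algorithm achieves $\delta(T)=O(\sqrt T)$ without consulting $\cA'$.

Our main result (Theorem~\ref{thm:main}) is that for proper targets this trivial bound cannot be improved. We give a single improper instance, whose loss set is a triangle, for which
\[
\delta(T)\ge(1/4-o(1))\sqrt T
\]
for every proper target, every encoding and every constant $c$. This holds even if \eqref{eq:reduction} is only required for algorithms $\cA'$ that attain the optimal rate of $\cI'$. Table~\ref{tab:compare} compares the two separations.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
 & \citet[Section 4.4]{DMMSS24} & Theorem~\ref{thm:main}\\ \hline
Dimension of the target & unchanged & arbitrary, even infinite\\
Map on losses & invertible linear & any function\\
Conversion of algorithms & invertible linear map on actions & unrestricted\\
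Guarantee ruled out & exact equality & any factor $c$, overhead $o(\sqrt T)$
\end{tabular}
\caption{Reductions to proper $\phi$-regret excluded by each result.}\label{tab:compare}
\end{table}

We prove three further results.
\begin{itemize}
\item With only two extreme losses, the overhead can be forced to be at least $T^{1/2-\varepsilon}/64-8cB$, where $B$ bounds the losses of the target (Theorem~\ref{thm:two}). This bound also covers targets that depend on $T$.
\item We determine when ``improper'' can be replaced by ``proper'' in the tight linear reduction of Dann et al., allowing targets of any dimension (Theorem~\ref{thm:char}). This is possible exactly when the one-round loss is dominated by the divergence of a bounded proper scoring rule. For polytopal instances, a polytopal action set suffices exactly when finitely many responses witness approachability.
\item The reduction of \citet{ABH11} lets the encoded loss depend on the oracle's action. We give an instance of rate $0$ for which \emph{every} memoryless reduction of this kind to external regret produces an instance of positive rate (Theorem~\ref{thm:external}). Theorem~3 of Dann et al.\ shows such a gap for one particular reduction.
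\end{itemize}
Theorems~\ref{thm:two} and~\ref{thm:main} require the encoding to be a fixed deterministic function of the current loss. Section~\ref{sec:adaptive} explains why they cannot extend to encodings that see the oracle's action.

\subsection{An illustrative example}\label{sec:example}

In the \emph{tracking instance}, the learner picks $p_t\in[0,1]$, the adversary picks $\ell_t\in[0,1]$, and the learner pays $|\sum_t(p_t-\ell_t)|$. We will see that this instance has no memoryless reduction to proper regret through an encoding. But playing $p_t=\ell_{t-1}$ keeps the loss at most $1$, so a conversion with memory has overhead $1$. A robust separation must defeat such corrections.

Suppose the losses are coin flips with known bias $q$. Every proper instance has some $q\in[1/4,3/4]$ at which a single action has constant expected regret. So we want an approachability instance that is hard for \emph{every} such $q$. The obstacle is that a forecaster can cancel a fluctuation of size $\sqrt T$ by shifting its forecasts $z$ away from $q$ by about $T^{-1/2}$. A constraint $(z-q)(z-\ell)$ charges only $O(1)$ in total for this shift.

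To charge more, we need constraints $m_q(z)(z-\ell)$ in which $m_q$ crosses zero at $q$ as steeply as $|z-q|^\alpha$, for small $\alpha$. There is a continuum of biases, but the constraints of an instance span a finite-dimensional space. Our main tool (Lemma~\ref{lem:kernel}) is a finite-dimensional space that contains such a function for every $q$.

\subsection{Prior work}

\paragraph{Reductions and rates.} The closest work is that of \citet{DMMSS24}, and we know of no later strengthening of their separation. Improper deviations were subsequently used by \citet{DFFPS25} to minimize linear swap regret efficiently. \citet{LHJT26} prove an algorithmic equivalence between approachability and gradient equilibrium, and \citet{FP26} reduce $\phi$-regret to external regret through multicalibration. \citet{PM13} study which sets can be approached at a fast rate.

\paragraph{Stochastic adversaries and calibration.} \citet{AABR09} express regret as a gap in Jensen's inequality and connect $\sqrt T$ rates to non-differentiability of the Bayes risk. We use this view for proper instances. Our hard instances are weak calibration problems \citep{KF08} with a finite-dimensional space of tests. The device of shifting forecasts to cancel random fluctuations, which we must defeat, was used by \citet{QZ24} to obtain polylogarithmic smooth calibration error against a fair coin.

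\paragraph{Tools from analysis.} \citet{Zaj79} showed that the non-differentiability points of a convex function are covered by countably many graphs of differences of convex functions. Lemma~\ref{lem:curve} is a consequence of this, and we prove it only for completeness. In Lemma~\ref{lem:kernel}, the grouping of scales into residue classes comes from the embedding theorem of \citet{Ass83}. The correction terms resemble the construction of an area for a rough path \citep{LV07}. That lemma was suggested by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group \citep{AY24}.

\section{Model and Preliminaries}

\subsection{Approachability}

An \emph{approachability instance} $\cI=(\cP,\cL,\cU)$ consists of compact convex sets $\cP$ and $\cL$ in Euclidean spaces and a compact convex set $\cU$ of bi-affine functions on $\cP\times\cL$. Let $C$ bound all values $|u(p,\ell)|$. An algorithm knows $T$ and chooses $p_t\in\cP$ as a function of $\ell_1,\dots,\ell_{t-1}$. Its loss is
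\[
\AppLoss(\cA;\bell)=\max_{u\in\cU}\sum_{t=1}^Tu(p_t,\ell_t).
\]
An action $p$ is a \emph{response} to $\ell$ if $u(p,\ell)\le0$ for all $u$. We always assume that every $\ell$ has a response. Then some algorithm has loss $O(\sqrt T)$ \citep{Bla56}. By the minimax theorem, every $u$ also has a \emph{safe} action $p$, meaning that $u(p,\ell)\le0$ for all $\ell$.

\subsection{Regret minimization}

A \emph{regret minimization instance} $\cI'=(\cX,\cY,\Phi)$ consists of compact convex sets $\cX,\cY\subseteq\R^d$ and a compact convex set $\Phi$ of affine maps $\cX\to\R^d$. An algorithm playing $x_t$ against losses $y_t$ has regret
\[
\Reg(\cA';\mathbf y)=\sup_{\phi\in\Phi}\sum_{t=1}^T\ip{x_t-\phi(x_t)}{y_t}.
\]
This is an approachability loss with constraints $\ip{x-\phi(x)}{y}$. The instance is \emph{improper} if each $\phi$ has a fixed point in $\cX$, and \emph{proper} if $\phi(\cX)\subseteq\cX$ for each $\phi$. It is an \emph{external regret} instance if it is proper and each $\phi$ is constant.

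Unless stated otherwise, we also allow proper instances to be infinite-dimensional. Then $\cX$ is a convex subset of any real vector space, $\cY$ is a uniformly bounded convex set of affine functions $x\mapsto\ip xy$ that attain their minima on $\cX$, and $\Phi$ is a convex set of affine self-maps. An instance has \emph{range} $B>0$ if $|\ip xy|\le B$ throughout.

For either kind of instance, $\Val_T$ denotes the minimax loss at horizon $T$, and $\Rate=\limsup_T\Val_T^+/\sqrt T$. An algorithm is \emph{rate-optimal} if its worst-case loss is at most $(\Rate+o(1))\sqrt T$. If $\Rate=\infty$, every algorithm qualifies.

\subsection{Reductions between learning problems}

An \emph{encoding} is any function $g:\cL\to\cY$, applied to sequences entrywise. We say that $\cI$ reduces to $\cI'$ through $g$, with \emph{factor} $c>0$ and \emph{overhead} $\delta$, if for every \emph{oracle} $\cA'$ there is an $\cA$ satisfying \eqref{eq:reduction}. This guarantee is sequence by sequence, as in the reductions of Abernethy et al.\ and Dann et al. Some such requirement is needed. As Dann et al.\ point out, an unrestricted conversion that only matches worst-case values says nothing about the structure of the two problems.

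The reduction is \emph{memoryless} if, for a fixed $f:\cX\to\cP$, the algorithm $\cA$ plays $f(x_t)$ whenever $\cA'$ plays $x_t$. It is \emph{linear} if moreover $f$ and $g$ are affine and the loss of $\cA$ never exceeds that of $\cA'$. A \emph{tight linear reduction} is a pair of linear reductions, one in each direction. It implies that the two instances have the same $\Val_T$ for every $T$. The linear equivalences of Dann et al.\ are a special case.

We use the following variant of their Theorem~4, in which the fixed points are explicit.

\begin{lemma}\label{lem:improper}
Every approachability instance has a tight linear reduction to an improper instance whose loss set is an affine copy of $\cL$, with the identity as the encoding in both directions.
\end{lemma}
\begin{proof}
Let $S$ be the set of affine functions $s:\cL\to[0,C]$, and let $\cX=\cP\times S$. The loss $\ell$ charges $s(\ell)$ to the action $(p,s)$. For $u\in\cU$, put $\phi_u(p,s)=(p,-u(p,\cdot))$. If $p$ is safe for $u$, then $(p,-u(p,\cdot))$ is a fixed point in $\cX$. The one-round regret against $\phi_u$ is $s(\ell)+u(p,\ell)\ge u(p,\ell)$, with equality when $s=0$. So $(p,s)\mapsto p$ and $p\mapsto(p,0)$ give the two reductions.
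\end{proof}

It therefore suffices to construct our hard instances as approachability instances.

\section{Separating improper from proper $\phi$-regret}

In this section $\cL\subseteq\R^n$ is a simplex. For $q\in\cL$, we write $\E_q$ for expectation when $\ell_1,\ell_2,\dots$ are independent random vertices of $\cL$ with mean $q$. Put $S_t=\sum_{i\le t}(\ell_i-q)$.

\subsection{Proper regret against a stochastic adversary}

Fix a proper instance and an encoding $g$. Let $\bar g:\cL\to\cY$ be the affine map that agrees with $g$ on the vertices. Let $\psi(\ell)=\min_{x}\ip x{\bar g(\ell)}$, and let $x_q$ attain this minimum at $\ell=q$. On a sequence of vertices, the external regret of always playing $x_q$ is, after $t$ rounds,
\begin{equation}\label{eq:jensen}
R_t=t\,D_q(q+S_t/t),\qquad\text{where }D_q(\ell)=\ip{x_q}{\bar g(\ell)}-\psi(\ell)\ge0.
\end{equation}
Each $\phi(x_q)$ is a single point of $\cX$. Hence this algorithm has $\Reg^+\le R_t$ after $t$ rounds. This is the only use of properness in this section.

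\subsection{Forecasting instances}

Let $\cW$ be a finite-dimensional space of bounded functions $\cL\to\R^n$ that contains the constants, and let $W\subseteq\cW$ be a bounded set of \emph{tests}. A forecast $z\in\cL$ defines the function
\[
p_z(w,\ell)=\ip{w(z)}{z-\ell}\qquad(w\in\cW,\ \ell\in\cL).
\]
These functions are linear in $w$ and affine in $\ell$, and they form a bounded subset of a finite-dimensional space. Let $\cP$ be their closed convex hull. Let $\cU$ consist of the maps $(p,\ell)\mapsto p(w,\ell)$ for $w$ in the closed convex hull of $W$. Since $p_\ell$ is a response to $\ell$, this is an approachability instance.

Each $p\in\cP$ has a mean forecast $z(p)\in\cL$, affine in $p$, such that $p(v,\ell)=\ip v{z(p)-\ell}$ for all constant functions $v$. Suppose $w+v$ and $w-v$ are both tests, with $v$ constant. Since $p_t$ is independent of $\ell_t$, every algorithm satisfies
\begin{equation}\label{eq:basic}
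\E_q\AppLoss\ \ge\ \sum_{t=1}^T\E_q\,p_t(w,q)+\E_q\Big|\sum_{t=1}^T\ip v{z_t-\ell_t}\Big|,\qquad z_t=z(p_t).
\end{equation}
Our tests come from the following lemma.

\begin{lemma}\label{lem:kernel}
For every $\alpha\in(0,1)$, there is a bounded family $(m_q)_{q\in[0,1]}$ in a finite-dimensional space of continuous functions on $[0,1]$ such that
\[
m_q(z)\,(z-q)\ge|z-q|^{1+\alpha}\qquad\text{for all }q,z\in[0,1].
\]
\end{lemma}
\begin{proof}
We first build a suitable function of $z-q$ from infinitely many frequencies, and then compress it.

Let $F(t)=e^{-\alpha t}\sin(e^t)$. This function is continuous, and $|F(t)|\le\min(e^{(1-\alpha)t},e^{-\alpha t})$. Hence the Riemann sums $\eta\sum_{k\in\mathbb Z}F(t+k\eta)$ converge as $\eta\to0$, uniformly in $t$, to
\[
\int_\R F(t)\,dt=\int_0^\infty v^{-1-\alpha}\sin v\,dv.
\]
The integral is positive, because each positive arch of the sine has more weight than the following negative arch. So we can fix $\eta>0$ with $\sum_kF(t+k\eta)\ge2$ for all $t$. Put $\omega_k=e^{k\eta}$. Taking $t=\log\Delta$ gives $\sum_{k\in\mathbb Z}\omega_k^{-\alpha}\sin(\omega_k\Delta)\ge2\Delta^\alpha$ for $\Delta>0$. Now define
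\[
K(\Delta)=\beta\Delta+\sum_{k\ge0}\omega_k^{-\alpha}\sin(\omega_k\Delta),\qquad\beta=\sum_{k<0}\omega_k^{1-\alpha}.
\]
Since $\sin v\le v$ for $v\ge0$ and $K$ is odd,
\begin{equation}\label{eq:K}
K(\Delta)\,\Delta\ge2|\Delta|^{1+\alpha}\qquad\text{for all }\Delta\in\R.
\end{equation}
Splitting at $\omega_k|\Delta|=1$ and summing two geometric series also gives a constant $C_1=C_1(\alpha,\eta)$ with
\begin{equation}\label{eq:geom}
\sum_{k\ge0}\omega_k^{-\alpha}\min(2,\omega_k|\Delta|)\le C_1|\Delta|^\alpha.
\end{equation}

For the compression, put $a_k(z)=\omega_k^{-\alpha/2}e^{i\omega_kz}$ for $k\ge0$. Fix an integer $N$, and write $j\sim k$ if $j\equiv k\pmod N$. Define
\[
m_q(z)=\beta(z-q)+\operatorname{Im}\Bigg[\sum_{j\sim k}\overline{a_j(q)}a_k(z)-\sum_{j\sim k,\ j<k}\overline{a_j(z)}a_k(z)-\sum_{j\sim k,\ j>k}\overline{a_j(q)}a_k(q)\Bigg].
\]
All sums converge absolutely and uniformly. The first equals $\sum_{r=0}^{N-1}\overline{A_r(q)}A_r(z)$, where $A_r=\sum_{k\sim r}a_k$. The second does not depend on $q$, and the third does not depend on $z$. So each $m_q$ is a combination, with uniformly bounded coefficients, of $2N+3$ fixed functions: $1$, $z$, the real and imaginary parts of the $A_r$, and the imaginary part of the second sum.

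Let $\Delta=z-q$. The terms with $j=k$, together with $\beta\Delta$, add up to $K(\Delta)$. A pair with $j<k$ contributes $\overline{(a_j(q)-a_j(z))}\,a_k(z)$ to the bracket, which has modulus at most
\[
\omega_j^{-\alpha/2}\omega_k^{-\alpha/2}\min(2,\omega_j|\Delta|).
\]
A pair with $j>k$ contributes $\overline{a_j(q)}\,(a_k(z)-a_k(q))$, which obeys the same bound with $j$ and $k$ exchanged. Moreover, $\sum_{k>j,\,k\sim j}\omega_k^{-\alpha/2}=\theta_N\omega_j^{-\alpha/2}$, where $\theta_N=1/(e^{N\eta\alpha/2}-1)$. By \eqref{eq:geom},
\[
|m_q(z)-K(\Delta)|\le2\theta_NC_1|\Delta|^\alpha.
\]
Choose $N$ with $2\theta_NC_1\le1$ and apply \eqref{eq:K}.
\end{proof}

\subsection{Warm-up: two extreme losses}

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1/2)$, there is an improper instance with loss set $\cL\cong[0,1]$ such that, for every $T$:
\begin{enumerate}
\item For every $q\in[1/4,3/4]$, every algorithm has $\E_q\AppLoss\ge T^{1/2-\varepsilon}/64$.
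\item For every proper instance of range $B$ and every encoding, there is a $q\in[1/4,3/4]$ for which a constant algorithm has $\E_q\Reg^+\le8B$.
\end{enumerate}
Consequently, if \eqref{eq:reduction} can be met for every oracle at horizon $T$, then $\delta(T)\ge T^{1/2-\varepsilon}/64-8cB$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:kernel} with $\alpha=2\varepsilon$, and take the forecasting instance with tests $m_q\pm1$ for $q\in[1/4,3/4]$.

The inequality $p(m_q,q)\ge|z(p)-q|^{1+\alpha}$ holds for every $p_z$. By convexity and continuity it holds on $\cP$. So \eqref{eq:basic} gives, for any $\theta\in[0,1]$,
\begin{align*}
\E_q\AppLoss&\ge\sum_t\E_q|z_t-q|^{1+\alpha}+\theta\,\E_q\Big|\sum_t(z_t-\ell_t)\Big|\\
&\ge\theta\,\E_q|S_T|+\sum_t\E_q\big[|z_t-q|^{1+\alpha}-\theta|z_t-q|\big]\\
&\ge\theta\,\E_q|S_T|-T\theta^{1+1/\alpha}.
\end{align*}
The last step uses that $v^{1+\alpha}-\theta v$ is negative only for $v<\theta^{1/\alpha}$. Let $\sigma^2=q(1-q)\ge3/16$. Then $\E_q(\ell_t-q)^4=\sigma^2(1-3\sigma^2)\le3\sigma^4$, so $\E_qS_T^4\le3T^2\sigma^4$. By H\"older's inequality,
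\[
\E_q|S_T|\ge(\E_qS_T^2)^{3/2}/(\E_qS_T^4)^{1/2}\ge\sqrt T/4.
\]
Taking $\theta=(8\sqrt T)^{-\alpha}$ yields $\E_q\AppLoss\ge8^{-1-\alpha}T^{(1-\alpha)/2}$. This proves the first claim.

For the second, let $q$ minimize $\psi(\ell)+32B(\ell-1/2)^2$ over $[0,1]$. Since $|\psi|\le B$, comparison with $\ell=1/2$ shows that $q\in[1/4,3/4]$. Minimality gives
\[
\psi(\ell)\ge\psi(q)-64B(q-1/2)(\ell-q)-32B(\ell-q)^2\qquad\text{for all }\ell\in[0,1].
\]
By \eqref{eq:jensen},
\[
\E_qR_T=T\big(\psi(q)-\E_q\psi(q+S_T/T)\big)\le32B\,q(1-q)\le8B.
\]
The bound on $\delta(T)$ follows by taking expectations in \eqref{eq:reduction}.
\end{proof}

The first claim cannot hold with $\varepsilon=0$. In any instance on a segment, all but countably many biases allow loss $o(\sqrt T)$ (Appendix~\ref{app:coins}).

\subsection{The optimal separation}

With a third extreme loss, we can make a whole curve of distributions $\sqrt T$-hard.

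\begin{theorem}\label{thm:main}
There is an improper instance $\cI$, whose loss set $\cL$ is a triangle, with the following property. For every proper instance $\cI'$ and every encoding $g$, there are a point $q\in\cL$ and a rate-optimal algorithm $\cA'$ for $\cI'$ such that
\[
\E_q\Reg(\cA';g(\bell))^+=o(\sqrt T),\qquad\text{while}\qquad\inf_\cA\E_q\AppLoss(\cA;\bell)\ge\sqrt T/4\quad\text{for all large }T.
\]
Consequently, every reduction from $\cI$ to a proper instance through an encoding, with any constant factor, has overhead $\delta(T)\ge(1/4-o(1))\sqrt T$.
\end{theorem}

The curve is built from Takagi's function $\tau(s)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^ks,\mathbb Z)$. This function takes values in $[0,1]$, is continuous, and has a finite derivative at no point \citep{Tak03}. In particular, it has unbounded variation on every interval. Also,
\[
|\tau(s)-\tau(s')|\le\sum_{k\ge0}\min(|s-s'|,2^{-k})\le|s-s'|^{1/2}\sum_{k\ge0}2^{-k/2}\le4|s-s'|^{1/2}.
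\]
Put $h(s)=1/4+\int_0^s\tau$. Integrating the last bound gives
\begin{equation}\label{eq:taylor}
|h(s')-h(s)-\tau(s)(s'-s)|\le3|s'-s|^{3/2}.
\end{equation}
Let $\cL=\conv\{(0,0),(1,0),(0,1)\}$ and $J=[1/8,1/4]$. For $s\in J$, let $q_s=(s,h(s))$. This point lies in $\cL$ and gives weight at least $1/4$ to each of $(0,0)$ and $(0,1)$.

Before proving the theorem, we show that no convex function has a kink along this whole curve.

\begin{lemma}\label{lem:curve}
Every convex function $F:\R^2\to\R$ is differentiable at $q_s$ for some $s\in J$.
\end{lemma}
\begin{proof}
Suppose not. Then each subdifferential $\partial F(q_s)$ contains two points. So for each $s$ there are distinct $a,b\in\mathbb Q^2$ such that $\partial F(q_s)$ meets both closed discs of radius $\rho=\|a-b\|/20$ centered at $a$ and $b$. For fixed $a$ and $b$, the set of such $s$ is closed. By Baire's theorem, one pair $(a,b)$ works on a whole closed interval $J'\subseteq J$.

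Let $F_a$ be the supremum of the affine minorants of $F$ whose gradient is within $\rho$ of $a$. Then $G_a=F_a-\ip a\cdot$ is convex and $\rho$-Lipschitz, and $F_a(q_s)=F(q_s)$ for $s\in J'$. Define $F_b$ and $G_b$ in the same way, and let $e=a-b$. The function
\[
H=F_a-F_b=\ip e\cdot+G_a-G_b
\]
vanishes at $q_s$ for $s\in J'$. A chord of the curve has direction $(1,\lambda)$ with $\lambda\in[0,1]$, so $|e_1+\lambda e_2|\le2\sqrt2\rho\le3\rho$. Hence $20\rho\le|e_1|+|e_2|\le2|e_2|+3\rho$, and $|e_2|\ge8\rho$.

Divide $J'$ by points $s_0<\dots<s_N$ with equal spacing $\eta$. Put $r_i=q_{s_i}$ and, for $0<i<N$, put $d_i=h(s_{i+1})-2h(s_i)+h(s_{i-1})$. The midpoint of $r_{i-1}$ and $r_{i+1}$ is $\mu_i=r_i+(0,d_i/2)$. Since $H(r_i)=0$,
\[
|H(\mu_i)|\ge(|e_2|-2\rho)|d_i|/2\ge3\rho|d_i|.
\]
Let $\Gamma_i^a=\frac12(G_a(r_{i-1})+G_a(r_{i+1}))-G_a(\mu_i)\ge0$, and define $\Gamma_i^b$ likewise. Since $H(r_{i\pm1})=0$, we have $H(\mu_i)=\Gamma_i^b-\Gamma_i^a$. Therefore $3\rho|d_i|\le\Gamma_i^a+\Gamma_i^b$. On the other hand,
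\[
\Gamma_i^a\le\tfrac12\big(G_a(r_{i+1})-2G_a(r_i)+G_a(r_{i-1})\big)+\tfrac12\rho|d_i|.
\]
The second differences telescope, and $\|r_{i+1}-r_i\|\le\sqrt2\eta$. So $\sum_i\Gamma_i^a\le\sqrt2\rho\eta+\frac12\rho\sum_i|d_i|$, and the same holds for $b$. Combining these bounds gives $\sum_i|d_i|/\eta\le\sqrt2$.

This sum is the total variation of the step function obtained by averaging $\tau$ over each cell. These step functions converge uniformly to $\tau$ as $N\to\infty$. So $\tau$ has variation at most $\sqrt2$ on $J'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct $\cI$. Take $m_s$ from Lemma~\ref{lem:kernel} with $\alpha=1/2$. For $s\in J$ and $z=(z^1,z^2)\in\cL$, define
\[
n_s=(-\tau(s),1),\qquad\chi(z)=\operatorname{sign}(z^2-h(z^1)),\qquad w_s(z)=\chi(z)\,n_s+\big(6m_s(z^1),0\big).
\]
The functions $w_s\pm n_s$, for $s\in J$, form a bounded subset of a finite-dimensional space. Let $\cI$ be the forecasting instance with these tests.

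We claim that every $q=q_s$ is hard for $\cI$. By \eqref{eq:taylor}, $\ip{n_s}{z-q}=z^2-h(z^1)+\xi$ with $|\xi|\le3|z^1-s|^{3/2}$. Hence $\chi(z)\ip{n_s}{z-q}\ge|\ip{n_s}{z-q}|-2|\xi|$. The term involving $m_s$ contributes at least $6|z^1-s|^{3/2}\ge2|\xi|$, so
\[
\ip{w_s(z)}{z-q}\ge|\ip{n_s}{z-q}|.
\]
By convexity and continuity, $p(w_s,q)\ge|\ip{n_s}{z(p)-q}|$ on $\cP$. Now \eqref{eq:basic} and the triangle inequality give, for every algorithm,
\[
\E_q\AppLoss\ge\sum_t\E_q|\ip{n_s}{z_t-q}|+\E_q\Big|\sum_t\ip{n_s}{z_t-\ell_t}\Big|\ge\E_q|\ip{n_s}{S_T}|.
\]
The variable $\ip{n_s}{\ell_t}$ takes each of the values $0$ and $1$ with probability at least $1/4$, so its variance $\sigma^2$ is at least $1/8$. By the central limit theorem and uniform integrability, $\E_q|\ip{n_s}{S_T}|/\sqrt T\to\sigma\sqrt{2/\pi}>1/4$. This proves the claim.

Next we find a $q_s$ that is easy for $\cI'$. The function $-\psi$ is a supremum of affine functions with bounded gradients, so the same formula extends it to a Lipschitz convex function on $\R^2$. By Lemma~\ref{lem:curve}, it is differentiable at some $q=q_s$. The function $D_q$ in \eqref{eq:jensen} is then Lipschitz and nonnegative, and it vanishes and is differentiable at $q$. So for every $\kappa>0$ there is a $C_\kappa$ with
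\[
D_q(\ell)\le\kappa\|\ell-q\|+C_\kappa\|\ell-q\|^2.
\]
Thus $R_t\le\kappa\|S_t\|+C_\kappa\|S_t\|^2/t$. Doob's inequality gives $\E_q\max_{t\le k}\|S_t\|^2\le4k$. Applying it to the first term, and to the second term on each dyadic range of $t$, we obtain
\[
M_T:=\E_q\max_{t\le T}R_t\le2\kappa\sqrt T+8C_\kappa(1+\log_2T).
\]
Since $\kappa$ is arbitrary, $M_T=o(\sqrt T)$.

It remains to make the oracle rate-optimal. If $\Rate(\cI')=\infty$, let $\cA'$ always play $x_q$. Otherwise put
\[
V=1+\max_{t\le T}\Val_t(\cI')^+\le(\Rate(\cI')+o(1))\sqrt T,\qquad\theta=\big((1+M_T)\sqrt T\big)^{1/2}=o(\sqrt T).
\]
Let $\cA'$ play $x_q$ until its external regret first exceeds $\theta$. On the remaining rounds, it runs a fresh algorithm with worst-case regret at most $V$. Regret is subadditive over the two phases, so $\cA'$ has worst-case regret at most $\theta+2B+V$, where $B$ is the range of $\cI'$. Hence $\cA'$ is rate-optimal. By Markov's inequality, it switches with probability at most $M_T/\theta=o(1)$ on the random losses. Therefore $\E_q\Reg^+\le M_T+VM_T/\theta=o(\sqrt T)$.

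Taking expectations in \eqref{eq:reduction} gives the bound on $\delta(T)$.
\end{proof}

\section{Tight linear reductions to proper $\phi$-regret}

We now identify the instances for which the target of the tight reduction can be made proper.

\subsection{A characterization}

A \emph{bounded proper scoring rule} on $\cL$ is a uniformly bounded family $(b_q)_{q\in\cL}$ of affine functions on $\cL$ with $b_\ell(\ell)\le b_q(\ell)$ for all $q$ and $\ell$ \citep{Sav71}. We call an instance \emph{dominated} if there are such a rule and actions $p_q\in\cP$ with
\begin{equation}\label{eq:dominated}
u(p_q,\ell)\le b_q(\ell)-b_\ell(\ell)\qquad\text{for all }u\in\cU\text{ and }q,\ell\in\cL.
\end{equation}
The right side is a Bregman divergence of the convex function $\ell\mapsto-b_\ell(\ell)$. Taking $\ell=q$ shows that $p_q$ is a response to $q$.

\begin{theorem}\label{thm:char}
For an approachability instance $\cI$, the following are equivalent.
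\begin{enumerate}
\item $\cI$ has a tight linear reduction to a proper instance, possibly of infinite dimension.
\item $\cI$ has a memoryless reduction to a proper instance through an affine encoding, with some factor $c$ and overhead $o(T)$.
\item $\cI$ is dominated.
\end{enumerate}
If $\cL$ is a simplex, the encoding in (2) may be arbitrary. If $\cP$ and $\cU$ are polytopes, then (1) or (2) can be met with a polytope as the target's action set if and only if some finite subset of $\cP$ contains a response to every loss.
\end{theorem}

We first give some examples. Suppose $\cI$ is dominated, and take a relative interior point $q$ of $\cL$ at which the concave function $\ell\mapsto b_\ell(\ell)$ is differentiable. The right side of \eqref{eq:dominated} is then $o(\|\ell-q\|)$. So any $u$ with $u(p_q,q)=0$ must have $u(p_q,\cdot)\equiv0$.
\begin{itemize}
\item \textbf{Tracking.} The only response to $q$ is $p=q$. The constraint $q-\ell$ vanishes at $q$ but not identically, so the instance is not dominated.
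\item \textbf{The skew-symmetric instance of Dann et al.} Here $\cP=\Delta_3$, $\cL=[0,1]^3$, and the constraints are $\ip a{\ell\times p}$ for $a\in\Delta_3$. If $p$ responds to an interior point $q$, then $q\times p$ is coordinatewise nonpositive and orthogonal to $q$, so it is zero. But $\ell\times p$ does not vanish identically. Hence this instance has no linear reduction to a proper instance of any dimension.
\item \textbf{Relaxed instances.} Let $p_q$ be a response to $q$ in any instance, and let every $u(p,\cdot)$ be $\Lambda$-Lipschitz. For $\gamma\in(0,1]$, we have $u(p_q,\ell)-\gamma\le\Lambda^2\|\ell-q\|^2/(4\gamma)$. So the instance with constraints $u-\gamma$ is dominated by a quadratic scoring rule. The proof below then reduces the original instance, with factor $1$ and overhead $\gamma T$, to a proper instance of range $O(1/\gamma)$. Since $\gamma$ may depend on $T$, the dependence on $B$ in Theorem~\ref{thm:two} cannot be removed.
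\end{itemize}

\subsection{From one-sided reductions to tight reductions}

The proof of Theorem~\ref{thm:char} first builds a proper instance that is at least as hard as $\cI$. The next lemma then adds actions that make it exactly as hard. For later use, we let the encoded loss depend on the oracle's action. A proper instance $(\cX,\cY,\Phi)$ \emph{covers} $\cI$ if there are maps $f:\cX\to\cP$ and $g:\cX\times\cL\to\cY$, and elements $\phi_u\in\Phi$, such that
\begin{equation}\label{eq:cover}
u(f(x),\ell)\le\ip{x-\phi_u(x)}{g(x,\ell)}\qquad\text{for all }u,x,\ell.
\end{equation}
The cover is \emph{linear} if $f$ is affine and $g$ is an affine function of $\ell$ alone. Summing \eqref{eq:cover} over rounds shows that a linear cover is a linear reduction.

\begin{lemma}\label{lem:tighten}
If a proper instance $(\cX_0,\cY_0,\Phi_0)$ covers $\cI$, then some proper instance $\cI'$ both covers $\cI$ and has a linear reduction to $\cI$. If the first cover is linear, so is the second. If $\cP$ and $\cX_0$ are polytopes, so is the action set of $\cI'$.
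\end{lemma}
\begin{proof}
Let $f_0,g_0,\phi_u^0$ give the first cover, and fix $p_0\in\cP$ and $k_0\in\cX_0$. Let $Q$ be a polytope of affine functions on $\cL$ that contains every $-u(p,\cdot)$. Let $\cX$ be the convex join of $\cP$, $Q$ and $\cX_0$, that is, the set of points
\[
x=(\lambda_1,\lambda_1p;\ \lambda_2,\lambda_2a;\ \lambda_3,\lambda_3k),\qquad\lambda\in\Delta_3,\ p\in\cP,\ a\in Q,\ k\in\cX_0.
\]
Affine maps on the three pieces extend uniquely to an affine map on $\cX$.

Let $\cY=\cL\times\cY_0$. The loss $(\ell,y)$ charges $0$ to $p$, charges $a(\ell)$ to $a$, and charges $\ip ky-M$ to $k$. Define
\[
\phi_u(p)=-u(p,\cdot)\in Q,\qquad\phi_u(a)=k_0,\qquad\phi_u(k)=\phi_u^0(k).
\]
These are self-maps of $\cX$. Let $\Phi$ be their convex hull, closed if the dimension is finite. The one-round regret of $x$ against $\phi_u$ is
\[
\lambda_1u(p,\ell)+\lambda_2\big(a(\ell)-\ip{k_0}y+M\big)+\lambda_3\ip{k-\phi_u^0(k)}y.
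\]
Choose $M$ so that the middle bracket is always at least $C$. Then \eqref{eq:cover} holds with
\[
f(x)=\lambda_1p+\lambda_2p_0+\lambda_3f_0(k),\qquad g(x,\ell)=(\ell,g_0(k,\ell)),
\]
where we take $k=k_0$ if $\lambda_3=0$. This cover is linear if the first one is.

In the other direction, run an algorithm for $\cI$ on the first components of the losses and play its actions with $\lambda_1=1$. The regret in $\cI'$ then equals the approachability loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (1) implies (2). Assume (2), and let $\psi(\ell)=\min_x\ip x{g(\ell)}$. Apply \eqref{eq:reduction} to a constant action $x$ and a constant loss $\ell$, divide by $T$, and let $T\to\infty$. By properness,
\[
u(f(x),\ell)\le c\big(\ip x{g(\ell)}-\psi(\ell)\big)\qquad\text{for all }u.
\]
If $\cL$ is a simplex and $g$ is arbitrary, use sequences of vertices whose mean tends to $\ell$. This gives the same inequality with $\bar g$ in place of $g$. Now let $x_q$ attain $\psi(q)$. Then $p_q=f(x_q)$ and $b_q=c\ip{x_q}{g(\cdot)}$ satisfy \eqref{eq:dominated}, which proves (3). If $\cX$ is a polytope, we can take each $x_q$ to be a vertex, so the responses $p_q$ form a finite set.

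Assume (3). Let $G$ be the closure of $\{(p_q,b_q):q\in\cL\}$, a compact subset of a finite-dimensional space. Let $\cX_0$ be the set of finitely supported distributions on $G$. The loss $\ell$ charges $b(\ell)$ to $(p,b)\in G$, and we set $f_0(p,b)=p$. Let $K$ be the convex hull of the second coordinates of $G$, which is compact.

Fix $u\in\cU$ and $(p,b)\in G$. By \eqref{eq:dominated}, for each $\ell$ the element $b'=b_\ell$ of $K$ satisfies $b'(\ell)\le b(\ell)-u(p,\ell)$. By the minimax theorem, a single $b'\in K$ satisfies this for all $\ell$. Let $\phi_u^0(p,b)\in\cX_0$ be a distribution whose second coordinate has mean $b'$. Extend the losses, $f_0$ and $\phi_u^0$ affinely to $\cX_0$. This is a linear cover of $\cI$, so Lemma~\ref{lem:tighten} gives (1).

Finally, suppose that $\cP$ and $\cU$ are polytopes and that responses $p_q$ can be chosen from a finite set. Let $H$ be the finite set of functions $u(p_q,\cdot)$ with $q\in\cL$ and $u$ a vertex of $\cU$. Put $b_q=-\sum_{a\in H:\,a(q)>0}a$. Then
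\[
b_q(\ell)-b_\ell(\ell)=\sum_{a\in H:\,a(q)>0}(-a(\ell))^++\sum_{a\in H:\,a(q)\le0}a(\ell)^+\ \ge\ 0.
\]
For each vertex $u$, the function $a=u(p_q,\cdot)$ appears in the second sum. So \eqref{eq:dominated} holds. The set $G$ is now finite, so $\cX_0$ is a simplex and Lemma~\ref{lem:tighten} produces a polytope.
\end{proof}

\section{Action-dependent encodings}\label{sec:adaptive}

The reduction of \citet{ABH11} is a cover in the sense of \eqref{eq:cover}. It takes $\cX=\cU$ and $\phi_u\equiv u$, lets $f(x)$ be a safe action for $x$, and lets $g(x,\ell)$ be the functional $u\mapsto-u(f(x),\ell)$. Lemma~\ref{lem:tighten} applies to it. So Theorems~\ref{thm:two} and~\ref{thm:main} do not extend to encodings that see the oracle's action, even if we require the target to have the same rate.

For external regret, this extra freedom is not enough. Recall that the tracking instance has $\Val_T\le1$, and hence rate $0$.

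\begin{theorem}\label{thm:external}
Let $\cI'=(\cX,\cY,\Phi)$ be a finite-dimensional external regret instance with comparator set $Z\subseteq\cX$. Let $f:\cX\to[0,1]$ and $g:\cX\times[0,1]\to\cY$ be arbitrary functions such that, for all sequences $(x_t,\ell_t)_{t\le T}$,
\[
\Big|\sum_t(f(x_t)-\ell_t)\Big|\le c\Big(\max_{z\in Z}\sum_t\ip{x_t-z}{g(x_t,\ell_t)}\Big)^++\delta(T),
\]
where $\delta(T)=o(T)$. Then $\Rate(\cI')\ge1/(c\sqrt{2\pi})$.
\end{theorem}
\begin{proof}
Let $\pi$ be a finitely supported distribution on pairs $(x,\ell)$. Long sequences whose empirical distribution tends to $\pi$ give
\[
\pm\E_\pi[f(x)-\ell]\le\max_{k\in[0,c],\,z\in Z}\E_\pi\,k\ip{x-z}{g(x,\ell)}.
\]
The expectation on the right is linear in $(k,kz)$, which ranges over a compact convex set. By the minimax theorem, there are $k_\pm\in[0,c]$ and $z_\pm\in Z$ with
\begin{equation}\label{eq:pointwise}
\pm(f(x)-\ell)\le k_\pm\ip{x-z_\pm}{g(x,\ell)}\qquad\text{for all }x,\ell.
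\end{equation}
We have $k_++k_->0$, since otherwise $f(x)=\ell$ for all $\ell$. Define
\[
\bar z=\frac{k_+z_++k_-z_-}{k_++k_-},\qquad e(x,y)=\ip{x-\bar z}y,\qquad d(y)=-k_+e(z_+,y)=k_-e(z_-,y).
\]
Then $k_\pm\ip{x-z_\pm}y=k_\pm e(x,y)\pm d(y)$. For $y=g(x,\ell)$, the two inequalities \eqref{eq:pointwise} therefore imply
\[
e(x,y)\ge0\qquad\text{and}\qquad|d(y)-(f(x)-\ell)|\le c\,e(x,y).
\]
Choose $\ell\in\{0,1\}$ with $|f(x)-\ell|\ge1/2$. This shows that every $x$ has a $y\in\cY$ with
\[
c\,e(x,y)+\min(|d(y)|,1/2)\ge1/2.
\]
The left side is continuous, and it is affine in $x$. By the minimax theorem again, some distribution $\nu$ on $\cY$ satisfies this inequality in expectation for all $x$ at once.

Taking $x=\bar z$ shows that $|d(y)|\ge1/2$ almost surely. Hence $k_\pm>0$, and $\E_\nu e(x,y)\ge0$ for all $x$. Taking $x=z_+$ and $x=z_-$ then gives $\E_\nu d(y)=0$.

Draw the losses $y_t$ independently from $\nu$. Comparing with $z_+$ and $z_-$, any algorithm has regret at least
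\[
\sum_te(x_t,y_t)+\frac1c\Big|\sum_td(y_t)\Big|.
\]
The first sum has nonnegative expectation. The variables $d(y_t)$ are bounded and centered, with variance at least $1/4$. By the central limit theorem, the second term has expectation at least $(1-o(1))\sqrt T/(c\sqrt{2\pi})$.
\end{proof}

\section{Conclusion}

A fixed encoding of the losses turns any approachability instance into improper $\phi$-regret minimization at no cost. With a proper target, the worst-case cost is $\Theta(\sqrt T)$, however the oracle is used. The reason is geometric. A proper instance can be $\sqrt T$-hard for an i.i.d.\ adversary only at a kink of a concave function, and an improper instance can be hard along curves too rough to consist of such kinks.

Two questions remain open. Our hard instances are finite-dimensional but are built from continua of forecasts and tests, and we do not know the optimal overhead for polytopal instances. We also do not know whether every dominated instance has a tight linear reduction to a proper instance of finite dimension.

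\appendix

\section{Most biases are easy on a segment}\label{app:coins}

This appendix shows that the exponent in the first claim of Theorem~\ref{thm:two} cannot be raised to $1/2$.

\begin{theorem}
In any approachability instance with $\cL=[0,1]$, all but countably many $q$ satisfy $\inf_\cA\E_q\AppLoss\le o(\sqrt T)$.
\end{theorem}
\begin{proof}
Fix a response $p_z$ to each $z\in[0,1]$, and let $\gamma_z(u)$ be the slope of $u(p_z,\cdot)$. Then $u(p_z,\ell)\le\gamma_z(u)(\ell-z)$. The functions $\gamma_z$ on $\cU$ lie in a finite-dimensional space and have supremum norm at most $2C$.

For $\kappa>0$, consider the points $q$ for which no $q'>q$ has $\|\gamma_{q'}-\gamma_q\|\le\kappa$. Their functions $\gamma_q$ are pairwise more than $\kappa$ apart, so there are finitely many such points. The same holds with $q'<q$. Discard all these points for $\kappa=1,1/2,1/3,\dots$.

Fix a remaining $q$ and any $\kappa>0$. There are $q_-<q<q_+$ with $\|\gamma_{q_\pm}-\gamma_q\|\le\kappa$. Put $\eta=\min(q_+-q,\,q-q_-)$ and $n=\lceil T^{2/3}\rceil$. The learner plays $p_{z_t}$, with $z_t=q$ for the first $T-n$ rounds. Let $S=S_{T-n}$, and let $q'=q_+$ if $S\ge0$ and $q'=q_-$ otherwise. The learner uses $z_t=q'$ for the next $k=\min(n,\lfloor S/(q'-q)\rfloor)$ rounds, and then returns to $q$. Its loss satisfies
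\[
\AppLoss\le2C\Big|\sum_{t=1}^T(\ell_t-z_t)\Big|+\kappa\Big|\sum_{t:\,z_t=q'}(\ell_t-q')\Big|.
\]
The first sum equals $S-k(q'-q)+(S_T-S)$. We have $|S-k(q'-q)|\le1+|S|\,\mathbf 1\{|S|\ge n\eta\}$. So the expected absolute value of the first sum is at most $1+T/(n\eta)+\sqrt n=O(T^{1/3})$. Since $k|q'-q|\le|S|$, the expected absolute value of the second sum is at most $\sqrt T+\sqrt n$. The expected loss is thus at most $\kappa\sqrt T+O(T^{1/3})$, and $\kappa$ is arbitrary.
\end{proof}

\end{document}
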